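\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hy}{\mathbb{H}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Flats and smooth approximation of convex functions]{Flats and
smooth approximation of convex functions on analytic manifolds of
nonpositive curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Inf-convolution approximates convex functions on manifolds of
nonpositive curvature by $C^1$ convex functions. We show that, for
complete real analytic metrics, only flats can prevent a further gain of
smoothness. If the universal cover contains no flat plane, every convex
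function is a uniform limit of $C^2$ convex functions, and of $C^\infty$
ones if it is bounded below. The class $C^2$ is optimal. In contrast,
every symmetric space of noncompact type and rank at least two carries a
Lipschitz convex function at infinite uniform distance from all $C^2$
convex functions. We deduce which symmetric Cartan-Hadamard manifolds
admit uniform smooth convex approximation.
\end{abstract}

\maketitle

\section{Introduction and main results}

A function on a Riemannian manifold is {\em convex} if it is convex along
every geodesic. The convex functions that occur in geometry are built
from distances, and they are seldom smooth. Since many arguments need a
Hessian, one would like to replace them by nearby functions that are
smooth and still convex. Two general methods are available. (Manifolds
will be finite-dimensional, and complete ones connected.)

The first is the Riemannian convolution of Greene and Wu \cite{GW1,GW2}.
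It creates a small error in the Hessian, which can be absorbed when the
function is strongly convex. Greene and Wu showed in this way that
strongly convex functions are uniform limits of $C^\infty$ strongly convex
functions, and they raised the problem for general convex functions. Smith
\cite{Smith} later showed that global smoothing can fail on certain flat
manifolds. The smoothing of convex sets when the curvature has a strict
sign was studied by Bangert \cite{Bangert} and by Parkkonen and Paulin
\cite{PP}.

The second method is inf-convolution,
$$
f_\lambda(x)=\inf_{y}\Big\{f(y)+\frac1{2\lambda}d(x,y)^2\Big\}.
$$
Azagra and Ferrera \cite{AF} proved that it regularizes convex functions
when the sectional curvature $K$ is nonpositive. It needs no strong
convexity, but it yields only $C^1$ functions. Azagra \cite{Azagra} deduced
that convex functions on a Cartan-Hadamard manifold are uniform limits of
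$C^1$ convex functions. He proved the same with real analytic approximants
in $\R^n$, and expressed the expectation that $C^\infty$ approximants
should exist on Cartan-Hadamard manifolds as well.

In this paper we study the gap between $C^1$ and $C^\infty$ for real
analytic metrics with $K\le0$. By a {\em flat} in $M$ we mean a complete,
totally geodesic Euclidean plane in the universal cover of $M$. Functions
on $M$ are identified with their lifts. Our main result is the following
(Theorem \ref{main}).

{\em Let $M$ be a complete real analytic manifold with $K\le0$, and let
$f:M\to\R$ be convex. Assume that
\begin{enumerate}
\item[(F)] if $f$ is affine along a geodesic ray contained in a flat, then
this ray consists of minimizers of $f$.
\end{enumerate}
Then for every $\eps>0$ there is a convex $g\in C^2(M)$ with
$f-\eps\le g\le f$. One can take $g\in C^\infty(M)$ unless $f$ is affine
and nonconstant along some complete geodesic.}

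When there are no flats, (F) is empty, and the smoothing problem is solved
with the optimal regularity (Corollary \ref{noflats} and Example
\ref{surface}):

{\em If $M$ is complete, real analytic, nonpositively curved and has no
flats, then every convex function on $M$ is a uniform limit of $C^2$ convex
functions, and a locally uniform limit of $C^\infty$ convex functions. If
it is bounded below, it is a uniform limit of $C^\infty$ convex functions.
In the first assertion $C^2$ cannot be replaced by $C^3$.}

Flats are a real obstruction, and they defeat the expectation of
\cite{Azagra} on very familiar spaces, such as $\Hy^2\times\Hy^2$ and the
positive definite $n\times n$ matrices for $n\geq3$ (Theorem \ref{higher}
and Corollary \ref{classification}):

{\em Let $X=X_1\times\R^k$, where $X_1$ is a point or a symmetric space of
noncompact type. If $X_1$ has rank at most one, every convex function on
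$X$ is a uniform limit of $C^\infty$ convex functions. If $X_1$ has rank at
least two, there is a Lipschitz convex function $f$ on $X$ such that
$\sup|f-g|=\infty$ for every convex $g\in C^2(X)$.}

The idea of the main proof is to perturb the kernel $d(x,y)^2$ of the
inf-convolution instead of the function $f$. The kernel is analytic,
however rough $f$ may be. In Section 2 we study the directions in which
its Hessian vanishes, and show that the measures which could obstruct a
perturbation split along families of parallel geodesics. In Section 3 we
construct the perturbation. The new inf-convolution is strongly convex
near a prescribed point, and this brings the theorem of Greene and Wu
within reach. Section 4 contains the examples and the results on symmetric
spaces. In Section 5 we consider exhaustion functions and convex bodies.

The argument has a model in complex analysis. There, real analyticity and
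the absence of complex curves in a pseudoconvex boundary lead to bounded
functions with large Levi form (Diederich and Forn\ae ss \cite{DF}, Catlin
\cite{Catlin}), and such functions are detected by Jensen measures (Sibony
\cite{Sibony}). The integration of parallel Jacobi fields to flats is
familiar from the work of Ballmann, Brin and Eberlein \cite{BBE}.

\section{General properties}

In this section and the next, $M=X/\Gamma$, where $X$ is a real analytic
Cartan-Hadamard manifold and $\Gamma$ is the group of deck transformations.
Convexity is a local property, and convex functions are locally Lipschitz.
We write $p\in\partial f(y)$ if
$f(x)\ge f(y)+\langle p,\exp_y^{-1}x\rangle$ for all $x\in X$; for convex
$f$ such a $p$ always exists. A function $F$ is {\em strongly convex near}
$x_0$ if $F-\kappa\,d(\cdot,x_0)^2$ is convex on a neighborhood of $x_0$ for
some $\kappa>0$. This is an open condition on $x_0$. We will use four known
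facts.

\begin{enumerate}
\item[(a)] On any Riemannian manifold, complete or not, a function which is
strongly convex near every point is a uniform limit of $C^\infty$ strongly
convex functions \cite{GW1,GW2}.
\item[(b)] If $C_1,C_2\subset X$ are convex and $\Phi$ is convex on
$C_1\times C_2$, then $x\mapsto\inf_{y\in C_2}\Phi(x,y)$, if finite, is
convex on $C_1$ \cite[Lemma 3.1]{AF}.
\item[(c)] For $\eps>0$ there is a convex $C^\infty$ function
$\max_\eps:\R^2\to\R$, nondecreasing in each variable, such that
$\max\le\max_\eps\le\max+\eps$, and $\max_\eps(s,t)=\max(s,t)$ if
$|s-t|\ge\eps$ \cite{Azagra}.
\item[(d)] The Busemann function
$b_\gamma(x)=\lim_{t\to\infty}(d(x,\gamma(t))-t)$ of a unit speed geodesic
is convex and $C^2$. The integral curves of $-\nabla b_\gamma$ are the unit
speed geodesics asymptotic to $\gamma$, and their Busemann functions differ
from $b_\gamma$ by constants \cite{HI}.
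\end{enumerate}

Put $Q=X\times X$ and $u(x,y)=\frac12d(x,y)^2$. Then $Q$ is an analytic
Cartan-Hadamard manifold, and $u$ is analytic and convex on $Q$. We call
$\xi\in TQ$ {\em null} if $\nabla^2u(\xi,\xi)=0$. For $z=(x,y)$, let
$\gamma_z:\R\to X$ be the geodesic with $\gamma_z(0)=y$ and $\gamma_z(1)=x$.
We write $z\sim z'$ if the convex function
$s\mapsto d(\gamma_z(s),\gamma_{z'}(s))$ is bounded on $\R$, that is,
constant. This is a closed equivalence relation on $Q$. The class of $z$ is
denoted by $P(z)$. A union of classes is called {\em saturated}. The
saturation of a compact set is closed.

\begin{lem}\label{classes}
\begin{enumerate}
\item A $C^1$ curve in $Q$ whose velocity is always null stays in one class.
\item The set
$\mathcal P_z=\{\xi\in T_zQ: u(\exp_z\xi)=u(\exp_z(-\xi))=u(z)\}$
is a linear subspace, and $P(z)=\exp_z\mathcal P_z$ is a complete totally
geodesic submanifold.
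\item If $z=(x,y)$ and $r=d(x,y)>0$, the union $\Pi$ of the lines parallel to
$\gamma_z$ is a complete totally geodesic submanifold $\R\times N$ of $X$,
and
$$P(z)=\{((t+r,n),(t,n)):t\in\R,\ n\in N\}.$$
If $N$ is not a point, every ray in $\Pi$ lies in a flat.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $z(t)$ be the curve, and let $V_t=\partial_t\gamma_{z(t)}$, a Jacobi
field along $\gamma_{z(t)}$. By the second variation formula and $K\le0$,
$$
0=\nabla^2u(\dot z,\dot z)\ge\int_0^1|V_t'(s)|^2\,ds .
$$
So $V_t'=0$ on $[0,1]$, and by analyticity on $\R$. Hence, for all $s$ and
$t_0<t_1$,
$$
d(\gamma_{z(t_0)}(s),\gamma_{z(t_1)}(s))\le\int_{t_0}^{t_1}|V_t(s)|\,dt
=\int_{t_0}^{t_1}|V_t(0)|\,dt .
$$

(2) and (3). If $x=y$, then $P(z)$ is the diagonal. Otherwise $\Pi$ is a
closed convex set that splits as $\R\times N$ \cite[Theorem II.2.14]{BH},
and $P(z)$ has the stated form. In both cases $P(z)$ is closed and convex,
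and $u$ is constant on it. If $u$ is constant on a geodesic segment, it is
constant on the whole geodesic by analyticity, and by (1) this geodesic lies
in one class. As $u$ is convex, it follows that $P(z)=\exp_z\mathcal P_z$
and that $\mathcal P_z$ is closed under multiplication by real numbers.

Let $\xi,\eta\in\mathcal P_z$. The midpoint of $\exp_zt\xi$ and
$\exp_zt\eta$ is $\exp_zt\zeta_t$, where $\zeta_t\in\mathcal P_z$ and
$\zeta_t\to(\xi+\eta)/2$ as $t\to0$. Thus $\mathcal P_z$ is a linear
subspace, and $P(z)$ and $\Pi$ are complete totally geodesic submanifolds.
Finally, if $N$ is not a point, a ray in $\Pi$ lies in the product of $\R$
with a complete geodesic of $N$.
\end{proof}

\begin{lem}\label{cover}
$Q$ is the union of countably many embedded submanifolds $S$ such that
\begin{enumerate}
\item the spaces $\mathcal P_z$, $z\in S$, form a smooth vector bundle over
$S$;
\item the null vectors tangent to $S$ form a smooth subbundle $\mathcal D$ of
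$TS$, and $\mathcal D_z=\mathcal P_z\cap T_zS$.
\end{enumerate}
\end{lem}

\begin{proof}
The zeros of a nonzero analytic function on a connected analytic manifold
lie in countably many analytic hypersurfaces. Indeed, at a zero of order
$j$, some derivative of order $j-1$ vanishes and has nonzero differential.
Induction on the dimension now gives two facts. An analytic set is a
countable union of analytic submanifolds. An analytic manifold is a
countable union of analytic submanifolds on each of which the restriction of
a given analytic map, or of a given analytic quadratic form, has constant
rank.

The orthonormal $m$-frames contained in the spaces $\mathcal P_z$ form an
analytic subset of the bundle of orthonormal $m$-frames of $Q$. Its
projection to $Q$ is the closed set $Q_m=\{z:\dim\mathcal P_z\ge m\}$. By
the two facts and the rank theorem, $Q_m$ is a countable union of analytic
submanifolds, each carrying $m$ orthonormal analytic sections of
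$\mathcal P$. Removing $Q_{m+1}$ from them, we obtain (1).

Subdivide further, so that the restriction of $\nabla^2u$ to each $S$ has
constant rank. This form is semidefinite, so $\mathcal D$ is its kernel and
is a subbundle. Vectors in $\mathcal P_z$ are null. Conversely, a vector in
$\mathcal D_z$ extends to a local section of $\mathcal D$, whose integral
curve through $z$ stays in $P(z)$ by Lemma \ref{classes}. So the vector
belongs to $T_zP(z)=\mathcal P_z$.
\end{proof}

The next proposition is the main use of analyticity. If $\mu$ is a measure
on $TQ$ and $E\subset Q$, we abbreviate by $\int_E\nabla^2w\,d\mu$ the
integral of $\xi\mapsto\nabla^2w(\xi,\xi)$ over the vectors based in $E$.

\begin{prop}\label{splitting}
Let $\mu$ be a finite positive measure on a compact set of null unit
vectors, and let $\nu$ be a finite signed measure with compact support on
$Q$. Suppose that
\begin{equation}\label{identity}
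\int_E\nabla^2w\,d\mu=\int_Ew\,d\nu
\end{equation}
holds for $E=Q$ and all $w\in C^\infty(Q)$. Then $\mu$-almost every vector
belongs to $\mathcal P$, and \eqref{identity} holds for every saturated
Borel set $E$ and all $w\in C^\infty(Q)$.
\end{prop}

\begin{proof}
Let $\rho\in C^\infty(Q)$, and let $\chi\in C_c^\infty(\R)$ satisfy
$\chi''(0)=1$. For $w=\eps^2\chi(\rho/\eps)$ we have
$\nabla^2w=\chi''(\rho/\eps)\,d\rho\otimes d\rho+O(\eps)$ on compact sets.
Letting $\eps\to0$ in \eqref{identity}, with $E=Q$, we get
$$
\int_{\{\rho=0\}}d\rho(\xi)^2\,d\mu(\xi)=0 .
$$
Apply this to local defining functions of a submanifold $S$ from Lemma
\ref{cover}. We find that almost every vector based in $S$ is tangent to
$S$. Being null, it lies in $\mathcal P$. This proves the first assertion.

Call an open set $O$ {\em good} if \eqref{identity} holds for all saturated
Borel sets $E$ and all $w\in C_c^\infty(O)$. By partitions of unity there is
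a largest good set. Let $C$ be its complement, and suppose that
$C\ne\emptyset$. The submanifolds of Lemma \ref{cover} are $\sigma$-compact.
By Baire's theorem, one of them, $S$, contains a neighborhood in $C$ of some
point $z_1\in C$. We will show that $z_1$ has a good neighborhood, which is a
contradiction.

{\em Step 1: the classes meeting $S$.} Take a submanifold $S_0\subset S$
through $z_1$ with $T_{z_1}S_0\oplus\mathcal D_{z_1}=T_{z_1}S$. Then
$T_{z_1}S_0\cap\mathcal P_{z_1}=0$. So $\exp:\mathcal P|_{S_0}\to Q$ maps an
open neighborhood of the zero vector at $z_1$ diffeomorphically onto a
submanifold $\Sigma$. Let $\pi:\Sigma\to S_0$ be the map induced by the
bundle projection. Then $\pi(z)\sim z$, and the fiber of $\pi$ through $z$ is
open in $P(z)$.

Let $B$ be a small closed ball centered at $z_1$, with $C\cap B\subset S$,
and let $Z$ be the saturation of $C\cap B$. Following the flows of a local
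frame of $\mathcal D$, we see that every point of $S$ close to $z_1$ is
equivalent to a point of $S_0$ close to $z_1$. So every point of $Z\cap B$ is
$\exp_{z'}\xi$, with $z'\in S_0$ close to $z_1$ and $\xi\in\mathcal P_{z'}$
small. Thus $Z\cap B\subset\Sigma$ if $B$ is small enough. We may also assume
that $\pi$ has been extended to a smooth map from a neighborhood of $B$ to
$S_0$.

{\em Step 2: outside $Z$.} Let $E$ be a saturated Borel set, and let
$w\in C_c^\infty(\operatorname{int}B)$. Let $Z_j$ be the saturation of the
closed $1/j$-neighborhood of $C\cap B$. These closed sets decrease to $Z$.
Choose a smooth $\psi_j$ supported in that neighborhood and equal to $1$ near
$C\cap B$. The function $(1-\psi_j)w$ is supported in the good set, and it
agrees with $w$ on $Q\setminus Z_j$. Hence \eqref{identity} holds for
$E\setminus Z_j$ and $w$. Letting $j\to\infty$, it holds for $E\setminus Z$
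and $w$. Taking $E=Q$ and subtracting from the hypothesis, we obtain
\begin{equation}\label{onZ}
\int_Z\nabla^2w\,d\mu=\int_Zw\,d\nu
\qquad\text{for all } w\in C_c^\infty(\operatorname{int}B).
\end{equation}

{\em Step 3: inside $Z$.} Let $\theta\in C^\infty(S_0)$. If
$z\in Z\cap\operatorname{int}B$ and $\xi\in\mathcal P_z$, the geodesic with
initial velocity $\xi$ stays for a short time in a fiber of $\pi$. Therefore
$$
\nabla^2\big((\theta\circ\pi)w\big)(\xi,\xi)
=\theta(\pi z)\,\nabla^2w(\xi,\xi).
$$
By the first assertion and \eqref{onZ},
$\int_Z(\theta\circ\pi)\nabla^2w\,d\mu=\int_Z(\theta\circ\pi)w\,d\nu$. For
fixed $w$ this is an equality of two finite measures on $S_0$, so it holds
for all bounded Borel functions $\theta$. Taking for $\theta$ the indicator
function of $E\cap S_0$, we obtain \eqref{identity} for $E\cap Z$ and $w$.
Together with Step 2, this shows that $\operatorname{int}B$ is good.

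Hence $Q$ is good. Since $\mu$ and $\nu$ have compact support, the
proposition follows.
\end{proof}

\section{Regularization of convex functions}

Let $f:X\to\R$ be convex and $\Gamma$-invariant, let $\lambda>0$, and put
$\Phi(x,y)=f(y)+u(x,y)/\lambda$. The Hessian of $u(x,\cdot)$ is at least the
metric. So $\Phi(x,\cdot)$ has a unique minimizer $Jx$, and
\begin{equation}\label{growth}
\Phi(x,y)\ge f_\lambda(x)+\frac1{2\lambda}d(y,Jx)^2 .
\end{equation}
The map $J$ is locally bounded and has closed graph, so it is continuous. It
commutes with $\Gamma$. Minimality gives
\begin{equation}\label{prox}
\lambda^{-1}\exp_{Jx}^{-1}x\in\partial f(Jx),
\end{equation}
and $d(x,Jx)\le2\lambda|p|$ for $p\in\partial f(x)$. We write
$\mathcal J=\{(x,Jx):x\in X\}\subset Q$.

\begin{lem}\label{peak}
Let $z_0\in\mathcal J$, $P=P(z_0)$ and $L=\mathcal J\cap P$. Suppose either
that $L$ is bounded, or that $P$ is a line and $L$ is contained in a
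half-line. Then there are a closed ball $B\subset Q$ centered at $z_0$ and a
function $w\in C^\infty(Q)$ such that
\begin{enumerate}
\item $w(z_0)>0$, and $w<0$ on $\mathcal J\cap\partial B$;
\item $\nabla^2w(\xi,\xi)>0$ for every null unit vector $\xi$ based in
$\mathcal J\cap B$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose $B$ so large that $L\cap\partial B$ is empty in the first case, and
has at most one point in the second. Let $A$ be the compact set of null unit
vectors based in $\mathcal J\cap B$. Suppose there is no such $w$. Then, in
$C(A)\times C(\mathcal J\cap\partial B)\times\R$, the subspace of all triples
$(\nabla^2w,-w,w(z_0))$ misses the open cone of strictly positive triples. By
the Hahn-Banach theorem there are positive measures $\mu$ on $A$ and $\nu_0$
on $\mathcal J\cap\partial B$, and a number $c\ge0$, not all zero, with
$$
\int_Q\nabla^2w\,d\mu=\int_Qw\,d\nu_0-c\,w(z_0)
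\qquad\text{for all }w\in C^\infty(Q).
$$
If $c=0$, then $w=1$ gives $\nu_0=0$, and the squared distance to $z_0$ gives
$\mu=0$. So we may assume $c=1$. By Proposition \ref{splitting},
$$
\int_P\nabla^2w\,d\mu=\int_Pw\,d\nu_0-w(z_0).
$$
With $w=1$ we get $\nu_0(L\cap\partial B)=1$. This is impossible in the first
case. In the second case, $\nu_0|_P$ is the unit mass at a point
$z_1\ne z_0$. Take a smooth $w$ whose restriction to $P$ is an arclength
parameter. Almost every vector based in $P$ is tangent to $P$, so the left
side is zero. The right side is $w(z_1)-w(z_0)\ne0$.
\end{proof}

One configuration is not covered by this lemma and must be treated
separately. We say that a unit speed geodesic $\gamma:\R\to X$ is a {\em line
of steepest descent} if, for some $a>0$, we have
$f(\gamma(t))=f(\gamma(0))-at$ for all $t$, and
$-a\dot\gamma(T)\in\partial f(\gamma(T))$ for arbitrarily large $T$.

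\begin{lem}\label{busemann}
If $\gamma$ is a line of steepest descent, the function
$\beta=f(\gamma(0))+a\,b_\gamma$ satisfies $\beta\le f$ on $X$ and $\beta=f$
on $\gamma$. It is the same for all lines of steepest descent. In particular,
it is $\Gamma$-invariant.
\end{lem}

\begin{proof}
Let $x\in X$, and take a large $T$ as in the definition. Put
$D=d(x,\gamma(T))$, and let $\theta$ be the angle at $\gamma(T)$ between $x$
and $\gamma(0)$. Since $K\le0$, we have
$d(x,\gamma(0))^2\ge D^2+T^2-2DT\cos\theta$, whence
$D\cos\theta\ge D-d(x,\gamma(0))^2/2T$. Thus
$$
f(x)\ge f(\gamma(T))+aD\cos\theta\ge f(\gamma(0))+a(D-T)-O(1/T),
$$
and so $f\ge\beta$. Equality on $\gamma$ is clear.

Let $\gamma_0,\gamma_1$ be two such lines, with data $a_i,\beta_i$. The convex
function $\beta_0\circ\gamma_1$ lies below the affine function
$f\circ\gamma_1$ on all of $\R$, so it is affine with slope $-a_1$. Hence
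$a_1\le a_0$, and $a_1=a_0$ by symmetry. Then $\gamma_1$ is an integral curve
of $-\nabla b_{\gamma_0}$, so $\beta_0-\beta_1$ is constant. It is
nonpositive on $\gamma_1$ and nonnegative on $\gamma_0$, so it is zero.
\end{proof}

\begin{prop}\label{minorant}
Suppose that $f$ satisfies {\rm (F)}, and that $x_0$ is not a minimizer of $f$
and lies on no line of steepest descent. Then there is a $\Gamma$-invariant
convex function $F\le f$ on $X$ which is strongly convex near $x_0$.
\end{prop}

\begin{proof}
Choose $\lambda$ so small that $y_0=Jx_0$ is not a minimizer. By \eqref{prox},
$r=d(x_0,y_0)>0$. Put $z_0=(x_0,y_0)$ and $a=r/\lambda$.

{\em Step 1: Lemma \ref{peak} applies.} Let $\Pi=\R\times N$ be as in Lemma
\ref{classes}, with coordinates $(t,n)$. If $((t+r,n),(t,n))\in L$, then
$a\,\partial_t\in\partial f(t,n)$ by \eqref{prox}. So $(t,n)$ belongs to the
set $L'$ of minimizers of $f-at$ on $\Pi$. This set is closed and convex, it
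contains $y_0$, and $f$ is affine on it.

Suppose that $N$ is not a point. If $L'$ were unbounded, it would contain a
ray issuing from $y_0$. This ray would lie in a flat, contrary to (F). So $L$
is bounded. Suppose now that $N$ is a point, so that $\Pi$ and $P(z_0)$ are
lines. If $L$ were unbounded in both directions, then $L'=\Pi$, and $\Pi$
would be a line of steepest descent through $x_0$. So $L$ lies in a half-line.

{\em Step 2: the new kernel.} Take $B$ and $w$ from Lemma \ref{peak}. Let
$\psi=\max(w,0)$ on $B$ and $\psi=0$ elsewhere. The group $\Gamma$ acts
properly on $Q$ by the diagonal action. Let $m$ be the number of
$\alpha\in\Gamma$ with $\alpha B\cap B\neq\emptyset$. The translates of $B$
form a locally finite family, and each point lies in at most $m$ of them. For
$\delta>0$ put
$$
\widetilde\Phi=\Phi+\delta\sum_{\alpha\in\Gamma}\psi\circ\alpha,
\qquad
\widetilde F(x)=\inf_{y\in X}\widetilde\Phi(x,y).
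$$
Both functions are $\Gamma$-invariant, and
$0\le\widetilde\Phi-\Phi\le\delta m\max\psi$.

Consider the open $\Gamma$-invariant sets
$U_\eta=\{(x,y):d(y,Jx)<\eta\}$. By Lemma \ref{peak} and compactness, there
are $\delta_0,\eta>0$ such that
\begin{enumerate}
\item[(i)] $(m\lambda)^{-1}\nabla^2u+\delta_0\nabla^2w$ is positive definite on
$B\cap U_\eta$;
\item[(ii)] $w<0$ on $\partial B\cap U_\eta$;
\item[(iii)] $B(x_0,\eta)\times B(y_0,\eta)\subset B\cap\{w>0\}$.
\end{enumerate}
Since $\nabla^2u\ge0$, (i) remains true with any $\delta\in(0,\delta_0]$ in
place of $\delta_0$. Fix such a $\delta$ with
$\delta m\max\psi<\eta^2/32\lambda$.

The function $u/(m\lambda)+\delta\psi$ is locally convex on $U_\eta$. Indeed,
in the interior of $B$ it is the maximum of two locally convex functions, by
(i). Near the other points of $U_\eta$ we have $\psi=0$, by (ii). Locally,
$\widetilde\Phi$ is the sum of $f(y)$, of at most $m$ translates of this
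function, and of a nonnegative multiple of $u$. So $\widetilde\Phi$ is locally
convex on $U_\eta$.

{\em Step 3: the new inf-convolution.} If $d(y,Jx)\ge\eta/4$, then
$\widetilde\Phi(x,y)>\widetilde\Phi(x,Jx)$, by \eqref{growth} and the choice of
$\delta$. Given $x_1\in X$, take a ball $C_1$ centered at $x_1$, of radius less
than $\eta/2$, on which $d(Jx,Jx_1)<\eta/4$. Let $C_2=B(Jx_1,\eta/2)$. The
closure of the convex set $C_1\times C_2$ lies in $U_\eta$, and
$$
\widetilde F(x)=\inf_{y\in C_2}\widetilde\Phi(x,y)\qquad(x\in C_1).
$$
By (b), $\widetilde F$ is convex on $C_1$. Hence it is convex on $X$.

For $x_1=x_0$, one of the summands of $\widetilde\Phi$ is
$u/(m\lambda)+\delta w$, by (iii). Its Hessian is positive definite on the
closure of $C_1\times C_2$. So $\widetilde\Phi(x,y)-\kappa\,d(x,x_0)^2$ is
convex on $C_1\times C_2$ for small $\kappa>0$. By (b) again, $\widetilde F$ is
strongly convex near $x_0$. The function $F=\widetilde F-\delta m\max\psi$
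satisfies $F\le f_\lambda\le f$, as required.
\end{proof}

\begin{thm}\label{main}
Let $M$ be a complete real analytic Riemannian manifold with $K\le0$, and let
$f:M\to\R$ be a convex function satisfying {\rm (F)}. For every $\eps>0$ there
is a convex $g\in C^2(M)$ with $f-\eps\le g\le f$. One can take
$g\in C^\infty(M)$ in each of the following cases:
\begin{enumerate}
\item there is no complete geodesic along which $f$ is affine and nonconstant;
\item the Busemann functions of the universal cover of $M$ are $C^\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
If $f$ attains its minimum, let $\beta$ be the constant $\min f$. If $f$ has a
line of steepest descent, let $\beta$ be the function of Lemma \ref{busemann}.
These cases exclude each other, and in both we put
$U=\{x\in M:f(x)>\beta(x)\}$. If neither occurs, put $U=M$. The function
$\beta$, when defined, is convex and $C^2$ on $M$, and $\beta\le f$. It is
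$C^\infty$ in cases (1) and (2).

Proposition \ref{minorant} applies at every point of $U$. So there are convex
functions $F_j\le f$ on $M$, $j\ge1$, such that near each point of $U$ one of
them is strongly convex. For $0<\eps<1$ define
$$
G=(1-\eps)f+\eps\sum_{j=1}^\infty2^{-j}\log\big(e^{f}+e^{F_j}\big).
$$
Then $G$ is convex and $f\le G\le f+\eps$. On any bounded rectangle, the
function $\log(e^s+e^t)-ct$ is convex and nondecreasing in both variables if
$c>0$ is small. Hence $\log(e^f+e^{F_j})$ is strongly convex wherever $F_j$ is,
and $G$ is strongly convex near every point of $U$.

By (a) there is a convex $h\in C^\infty(U)$ with $f-\eps\le h\le f+2\eps$ on
$U$. If $U=M$, let $g=h$. Otherwise let $g=\max_\eps(h,\beta+4\eps)$ on $U$. This
equals $\beta+4\eps$ on $U\cap\{f<\beta+\eps\}$. We may therefore extend $g$ by
$\beta+4\eps$ to the open set $\{f<\beta+\eps\}$, which contains $M\setminus U$.
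The resulting function is convex on $M$ and at least as smooth as $\beta$, and
$f-\eps\le g\le f+5\eps$. It remains to subtract $5\eps$ and rename $\eps$.
\end{proof}

\section{Which manifolds admit smooth convex approximation?}

\begin{cor}\label{noflats}
Let $M$ be a complete real analytic manifold with $K\le0$ and without flats, and
let $f:M\to\R$ be convex. Then
\begin{enumerate}
\item $f$ is a uniform limit of $C^2$ convex functions;
\item if $f$ is bounded below, it is a uniform limit of $C^\infty$ convex
functions;
\item $f$ is a limit of $C^\infty$ convex functions on $M$, uniformly on compact
sets.
\end{enumerate}
\end{cor}

\begin{proof}
Condition (F) is empty, so (1) and (2) follow from Theorem \ref{main}. For (3),
apply (2) to $\max(f,-j)$, $j=1,2,\dots$
\end{proof}

The corollary applies to every complete analytic surface with $K\le0$ and
$K\not\equiv0$. By a theorem of Bangert and Schroeder \cite{BS}, it also applies
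to every covering of a closed analytic manifold with $K\le0$ whose fundamental
group contains no $\mathbb Z^2$.

We will use twice the following observation. If $f$ is $L$-Lipschitz on a
complete manifold, $g$ is convex and $g-f$ is bounded, then $g$ is
$L$-Lipschitz. Indeed, the slopes of $g$ along a geodesic lie between its two
asymptotic slopes.

Ballmann, Brin and Burns \cite{BBB} found analytic surfaces whose horocycles are
not $C^3$. This phenomenon shows that part (1) of the corollary is optimal.

\begin{ex}\label{surface}
Give $\R^2$ the metric $dr^2+\phi(r)^2d\theta^2$, where $\phi(r)=\sqrt{1+r^4}$.
It is complete and analytic, with $K\le0$ and $K\not\equiv0$. The function
$$
f(r,\theta)=\theta+\int_0^{|r|}\frac{s^2}{\phi(s)}\,ds
$$
is $C^2$ but not $C^3$. We have $|\nabla f|=1$ and $\Delta f=2|r|/\phi\ge0$. So
$f$ is convex, and its gradient lines are complete geodesics along which it is
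affine.

Let $g$ be convex, with $g-f$ bounded. On each gradient line $g-f$ is convex and
bounded, hence constant. Along the flow of $-\nabla f$ we have
$\dot r=-r|r|/\phi$, so every gradient line approaches the gradient line
$\{r=0\}$. Since $g-f$ is Lipschitz, it is constant on $\R^2$. Thus $g$ is not
$C^3$.
\end{ex}

We now show that (F) cannot be removed from Theorem \ref{main}. The function
below is affine along a family of asymptotic lines, indexed by a curve with a
corner. The corner forces one second derivative of any $C^2$ approximant to
vanish.

\begin{thm}\label{higher}
Let $X$ be a symmetric space of noncompact type and rank at least two, or the
product of such a space with $\R^k$. There is a Lipschitz convex function
$f:X\to\R$ such that $\sup_X|f-g|=\infty$ for every convex $g\in C^2(X)$.
\end{thm}

\begin{proof}
{\em Step 1: reduction to two spaces.} A real semisimple Lie algebra contains a
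split semisimple subalgebra of the same real rank
\cite[Th\'eor\`eme 7.2]{BT}. If this rank is at least two, two simple roots give
a split subalgebra of type $A_1\times A_1$, $A_2$, $B_2$ or $G_2$. In the last
two cases the long roots give one of type $A_1\times A_1$ or $A_2$. A connected
semisimple group of isometries of a symmetric space of noncompact type has a
totally geodesic orbit, which is its own symmetric space \cite{Mostow}. So $X$
contains a complete totally geodesic copy $X'$ of $\Hy^2\times\Hy^2$ or of
$SL_3(\R)/SO(3)$, up to rescaling of the factors. Such a rescaling does not
affect convexity.

An $L$-Lipschitz convex function $f$ on $X'$ has the convex Lipschitz extension
$\inf_{y\in X'}\{f(y)+L\,d(\cdot,y)\}$ to $X$, by (b). A $C^2$ convex function on
$X$ restricts to one on $X'$. It is therefore enough to treat these two spaces.

{\em Step 2: coordinates.} On $\Hy^2\times\Hy^2$ we use half-plane coordinates
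$(x_i,y_i)$, $i=1,2$, and we put $\sigma=0$. A point of $SL_3(\R)/SO(3)$ is a
positive definite matrix of determinant one, which we write as
$$
n\,\operatorname{diag}(d_1,d_2,d_3)\,n^{T},\qquad
n=\begin{pmatrix}1&x_1&x_3\\0&1&x_2\\0&0&1\end{pmatrix}.
$$
In this case we put $y_1^2=d_1/d_2$, $y_2^2=d_2/d_3$ and $\sigma=1$. In both cases
a point is denoted by $(x,y)$, and $\ell_i=\log y_i$. Along a curve let
$$
v_1=\frac{\dot x_1}{y_1},\qquad v_2=\frac{\dot x_2}{y_2},\qquad
v_3=\frac{\dot x_3-x_1\dot x_2}{y_1y_2},
$$
with $v_3=0$ if $\sigma=0$. The squared speed is
$\dot\ell_1^2+\dot\ell_2^2+v_1^2+v_2^2$ if $\sigma=0$. If $\sigma=1$, it is a
constant multiple of
$\frac43(\dot\ell_1^2+\dot\ell_1\dot\ell_2+\dot\ell_2^2)+v_1^2+v_2^2+v_3^2$. The
Euler-Lagrange equations show that geodesics satisfy
\begin{equation}\label{geodesic}
\begin{aligned}
\ddot\ell_1&=-v_1^2+\tfrac\sigma2(v_2^2-v_3^2),&\qquad
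\ddot x_1&=y_1(2v_1\dot\ell_1-v_2v_3),\\
\ddot\ell_2&=-v_2^2+\tfrac\sigma2(v_1^2-v_3^2),&
\ddot x_2&=y_2(2v_2\dot\ell_2+v_1v_3).
\end{aligned}
\end{equation}
In particular, $b=-\ell_1-\frac\sigma2\ell_2$ satisfies
$\ddot b\ge\frac34(v_1^2+v_3^2)$. With $\tau=1/20$ and a large constant $C$,
define
$$
\rho=x_2-\tau\sqrt{x_1^2+x_2^2},\qquad q=\rho^2+y_1^2+y_2^2,\qquad
f=\log q-\tfrac32\ell_2+Cb .
$$

{\em Step 3: $f$ is convex and Lipschitz.} Work along a geodesic, at a time when
$(x_1,x_2)\neq0$. Denote the partial derivatives of $\rho$ by $\rho_i$ and
$\rho_{ij}$, $i,j\in\{1,2\}$. Then
\begin{equation}\label{rho}
|\rho_1|\le\tau,\qquad|\rho_2-1|\le\tau,\qquad|\rho\rho_{ij}|\le\tau(1+\tau),
\end{equation}
and $\dot\rho=\rho_1y_1v_1+\rho_2y_2v_2$. Put
$m_i=2y_i\dot\ell_i+\rho\rho_iv_i$. Then $\dot q=\rho\dot\rho+y_1m_1+y_2m_2$, so
$$
\dot q^{\,2}\le q\,(\dot\rho^2+m_1^2+m_2^2).
$$
This shows that $\log q$, and hence $f$, is Lipschitz. We also have
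$$
\ddot q=2\dot\rho^2+2\rho\ddot\rho
+\sum_{i=1}^2\big(4y_i^2\dot\ell_i^2+2y_i^2\ddot\ell_i\big).
$$
Subtract $\dot\rho^2+m_1^2+m_2^2$ and use \eqref{geodesic} to compute
$\ddot\rho$. All terms containing $\dot\ell_i$ cancel, and we get
\begin{align*}
q\,(\log q)''\ \ge\ \dot\rho^2&+2\rho\sum_{i,j}\rho_{ij}y_iy_jv_iv_j
+2\rho\,(\rho_2y_2v_1v_3-\rho_1y_1v_2v_3)\\
&+\sum_{i=1}^2\big(2y_i^2\ddot\ell_i-\rho^2\rho_i^2v_i^2\big).
\end{align*}
By \eqref{geodesic} and \eqref{rho}, it follows that $(\log q-\frac32\ell_2)''$
is bounded below by a quadratic form in $(v_1,v_2,v_3)$ whose coefficients are
bounded by an absolute constant. The coefficient of $v_2^2$ in this form is
$$
\frac1q\Big[y_2^2\big(\rho_2^2+2\rho\rho_{22}-\tfrac12\big)
+\rho^2\big(\tfrac32-\rho_2^2\big)+y_1^2\big(\tfrac32+\sigma\big)\Big]
\ \ge\ \frac14 .
$$
So the form is at least $-C_0(v_1^2+v_3^2)$, for an absolute constant $C_0$.
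Taking $C=2C_0$, we obtain $f''\ge0$. The geodesic segments that miss the
codimension two submanifold $\{x_1=x_2=0\}$ are dense, and $f$ is continuous.
Hence $f$ is convex.

{\em Step 4: the obstruction.} Suppose that $g$ is convex and $C^2$, and that
$g-f$ is bounded. Then $g$ is Lipschitz. For fixed $(x,y)$, the curve
$t\mapsto(x,e^ty)$ is a geodesic. With $\kappa=\frac12-C(1+\frac\sigma2)$ we have
$$
f(x,e^ty)-\kappa t=\log\big(\rho^2e^{-2t}+y_1^2+y_2^2\big)
-\tfrac32\log y_2+Cb(y).
$$
Thus the convex function $t\mapsto g(x,e^ty)-\kappa t$ is bounded on
$[0,\infty)$, and so it is nonincreasing. If $\rho(x)=0$, it is bounded on $\R$,
and so it is constant. The distance between $(x,e^ty)$ and $(0,e^ty)$ tends to
zero as $t\to\infty$. So the limit of this function is $g(0,y)$ for every $x$.
We conclude that
$$
g(x,y)\ge g(0,y),\qquad\text{with equality if }\rho(x)=0 .
$$

At $x=0$, the function $g(\cdot,y)$ therefore has zero gradient and a positive
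semidefinite Hessian. This Hessian vanishes in the directions
$(\pm\sqrt{1-\tau^2},\tau)$ of the two rays that form $\{\rho=0\}$ in the
$(x_1,x_2)$-plane. These directions span that plane, so $g_{x_2x_2}(0,y)=0$.

Now differentiate $g$ twice along the geodesic through $(0,y)$ with initial data
$v_2=1$ and $v_1=v_3=\dot\ell_1=\dot\ell_2=0$. By \eqref{geodesic} and convexity,
$$
\tfrac\sigma2\,g_{\ell_1}(0,y)-g_{\ell_2}(0,y)\ge0\qquad\text{for all }y.
$$
So $g$ is nonincreasing along the curve $x=0$, $\ell_1=-\sigma s/2$, $\ell_2=s$.
On this curve $b=0$ and $f\ge2s-\frac32s\to\infty$. This contradicts the
boundedness of $g-f$.
\end{proof}

\begin{cor}\label{classification}
Let $X=X_1\times\R^k$, where $X_1$ is a point or a symmetric space of noncompact
type. The following are equivalent:
\begin{enumerate}
\item $X_1$ has rank at most one.
\item Every convex function on $X$ is a uniform limit of $C^\infty$ convex
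functions.
\item Every Lipschitz convex function on $X$ is at finite uniform distance from
some $C^2$ convex function.
\end{enumerate}
\end{cor}

\begin{proof}
Clearly (2) implies (3), and (3) implies (1) by Theorem \ref{higher}. Assume (1).
Then $X_1$ has no flats and its Busemann functions are smooth. So (2) holds on
$X_1$, by Theorem \ref{main}.

Let $f$ be convex on $X$, and let $(p_1,p)\in\partial f(x_0,z_0)$. The function
$$
h(x)=\inf_{z\in\R^k}\{f(x,z)-\langle p,z\rangle\}
$$
is finite by the subgradient inequality and convex on $X_1$ by (b). Moreover
$h(x)+\langle p,z\rangle\le f(x,z)$, with equality at $(x_0,z_0)$. Approximating
$h$ from below, we get a smooth convex minorant of $f$ which is as close as we
like to $f$ at $(x_0,z_0)$. By compactness and (c), $f$ has smooth convex
minorants which are as close as we like to $f$ on a given bounded set. The gluing
theorem of Azagra \cite[Theorem 1.2]{Azagra} states that if every convex function
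on $X$ has this property, then (2) holds.
\end{proof}

\section{Some applications}

For functions bounded below, the hypothesis of Theorem \ref{main} can be reduced
to a condition on level sets. The next corollary applies, in particular, to all
complete locally symmetric manifolds with $K\le0$.

\begin{cor}\label{levels}
Let $M$ be a complete real analytic manifold with $K\le0$, and let $f$ be convex
and bounded below. If no level set $\{f=c\}$ with $c>\inf f$ contains a geodesic
$\gamma:[0,\infty)\to M$ of unit speed, then $f$ is a uniform limit of $C^\infty$
convex functions. If the sublevel sets of $f$ are compact, it suffices that no
such level set contains a complete geodesic.
\end{cor}

\begin{proof}
Let $c_0=\inf f$ and $0<\eps<1$. The function $t+\eps e^{c_0-t}$ is strictly
increasing and strictly convex on $[c_0,\infty)$. So $f+\eps e^{c_0-f}$ is convex,
it is within $\eps$ of $f$, and it is affine along a ray only if $f$ is constant
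there. It therefore satisfies (F), and Theorem \ref{main} applies. If a compact
level set contains $\gamma([0,\infty))$, any limit point of $\dot\gamma(t)$ as
$t\to\infty$ generates a complete geodesic in that level set.
\end{proof}

Azagra and Ferrera \cite{AF} showed that every closed convex subset of a
Cartan-Hadamard manifold lies in a $C^1$ convex body contained in any prescribed
uniform neighborhood of the set. Here a $C^k$ {\em convex body} is a closed convex
set with nonempty interior whose boundary is a $C^k$ hypersurface. Our results
improve this statement in the absence of flats, and show that it is sharp in
general.

\begin{cor}\label{bodies}
\begin{enumerate}
\item Let $X$ be a real analytic Cartan-Hadamard manifold without flats. For every
nonempty closed convex $C\subset X$ and every $r>0$, there is a $C^\infty$ convex
body $D$ with $C\subset D\subset\{d(\cdot,C)\le r\}$.
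\item Let $X$ be as in Theorem \ref{higher}. There is a closed convex set
$C\subset X\times\R$ such that, for every $r>0$, no $C^2$ convex body $D$ satisfies
$C\subset D\subset\{d(\cdot,C)\le r\}$.
\end{enumerate}
\end{cor}

\begin{proof}
(1) By Corollary \ref{noflats} there is a smooth convex $g$ with
$d(\cdot,C)-r/2\le g\le d(\cdot,C)$. Since $r/2>\inf g$, the number $r/2$ is a
regular value of $g$. Take $D=\{g\le r/2\}$.

(2) Let $C$ be the epigraph of the $L$-Lipschitz function $f$ of Theorem
\ref{higher}. A body $D$ as in the statement would be the epigraph of a convex
function $g$ with $f-(1+L)r\le g\le f$. This function is Lipschitz, so no tangent
hyperplane of $\partial D$ is vertical. Then $g$ is $C^2$, which is impossible.
\end{proof}

\begin{rem}
For the set $C$ in (2), the nonnegative convex function $d(\cdot,C)$ is at infinite
uniform distance from every $C^2$ convex function. Otherwise a high sublevel set of
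the latter would contradict (2). So the hypothesis on level sets cannot be dropped
from the first assertion of Corollary \ref{levels}.

Our counterexamples concern approximation on the whole manifold. On a compact subset
of a Cartan-Hadamard manifold there is no obstruction, since one can add
$\eps\,d(\cdot,x_0)^2$ and apply (a). We have not settled whether convex functions
can be smoothed on compact subsets of every complete analytic manifold with $K\le0$.
By Corollary \ref{levels}, the only exhaustion functions for which this question
remains are those having a complete geodesic in a level set above the minimum.
\end{rem}

\end{document}
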